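# Feasible sets of Lipschitz cone constraints with bounded Lagrange multipliers in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each dually compact cone $Q$ in a reflexive space, we determine the closed subsets of an infinite dimensional reflexive space that can be written, near a boundary point, as $\{x\mid g(x)\in -Q\}$ with a Lipschitz map $g$ satisfying the coderivative Mangasarian–Fromovitz condition. For cones with nonempty interior, the criterion is a John condition along a finite dimensional subspace. For the other cones, a John condition is required of the complement, and topological obstructions appear in codimensions one and two. Every set described by a dually compact cone is described by one inequality or by three equations.

*Keywords:* Lagrange multipliers; Mangasarian–Fromovitz condition; dually compact cones; John domains

## 1. Introduction

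The multiplier rule of John [11] carries information about the objective only under a constraint qualification. For smooth finite dimensional programs, Gauvin [7] showed that the condition of Mangasarian and Fromovitz [14] is exactly what makes the multiplier set nonempty and bounded.

Durea, Dutta and Tammer [6] studied this phenomenon for the vector problem
$$\min F(x)\quad\text{subject to } g(x)\in -Q$$
in infinite dimension. Here $Q$ is dually compact in the sense of Zheng and Ng [18]. For Lipschitz constraints on reflexive spaces, and under a regularity assumption on the data, they obtained bounded multiplier sets from the condition
$$z^*\in Q^*,\quad 0\in D_N^*g(\bar x)(z^*)\quad\Longrightarrow\quad z^*=0. \tag{CQ}$$

This condition concerns the map $g$, and a feasible set has many descriptions. We ask the inverse question: *given $Q$, which sets have a Lipschitz description satisfying (CQ)?*

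Stronger qualification conditions are known to restrict the feasible set severely. Smooth finite dimensional Mangasarian–Fromovitz systems define topological manifolds with boundary [9]. A Lipschitz inequality whose Clarke subdifferential omits zero describes precisely the epi-Lipschitz sets; see [5]. For equations, the closest work concerns Lipschitz quotient maps between Euclidean spaces [1]. Their level sets are well understood when the domain is the plane [13,16], while Csörnyei [4] found such a map from $\mathbb R^3$ to $\mathbb R^2$ that vanishes on a plane. We know of no published characterization under (CQ).

We answer the question locally, for every dually compact cone, when the spaces are reflexive and the decision space is infinite dimensional. The answer uses the condition on domains that John introduced in elasticity [12]. It depends only on the codimension $m$ of $Q-Q$ and on whether $Q$ is a subspace.

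- If $m=0$, the set must satisfy a John condition along a finite dimensional subspace.
- If $Q$ is a subspace with $m\ge3$, the complement must satisfy such a condition, and the set must be reachable along a finite dimensional subspace at a linear cost.
- For subspaces with $m=1$ or $m=2$, the set must in addition be two-sided or be linked by short loops, respectively.
- For the remaining cones, the set must be cut out of a set in the corresponding subspace class by a function that decreases along curves parallel to that set.

In each case the conditions are also sufficient.

Section 2 reduces cone constraints to finite systems. Sections 3 and 4 treat cones with nonempty and empty interior. Section 5 returns to multipliers, computes their best bound for a scalar inequality, and gives examples.

## 2. Preliminaries

Throughout, $X$ and $Z$ are real reflexive Banach spaces, $M\subset X$ is closed, $\bar x$ is a boundary point of $M$, and $d(x)=d(x,M)$. The Euclidean norm is $|\cdot|$. The letter $C$ denotes positive constants that may change from line to line.

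The closed convex cone $Q\ne Z$ need not be pointed. We assume that it is *dually compact*: there are $z_1,\dots,z_n\in Z$ with
$$\|z^*\|\le\max_i z^*(z_i)\qquad(z^*\in Q^*), \tag{1}$$
where $Q^*=\{z^*\mid z^*\ge0\text{ on }Q\}$.

Let $g$ be Lipschitz near $\bar x$. Then $x^*\in D_N^*g(\bar x)(z^*)$ means that there are $x_k\to\bar x$ and weakly convergent sequences $x_k^*\to x^*$, $z_k^*\to z^*$, with $x_k^*$ a Fréchet subgradient of $\langle z_k^*,g\rangle$ at $x_k$. Equivalently, $(x_k^*,-z_k^*)$ is a Fréchet normal to $\operatorname{Gr}g$. For real-valued $g$, the limiting subdifferential is $\partial g(\bar x)=D_N^*g(\bar x)(1)$.

We use the following case of the fuzzy sum rule [15, Theorem 2.33]. Suppose that a continuous convex function $\psi$ on a reflexive space has a local minimum over a closed set $S$ at $u$. Then, for every $\varepsilon>0$, there are $u_1$ and $u_2\in S$ within $\varepsilon$ of $u$ such that $\partial\psi(u_1)+N_F(S,u_2)$ contains an element of norm at most $\varepsilon$. Here $N_F$ is the Fréchet normal cone.

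**Definition 2.1.** A *regular description of $M$ with cone $Q$* is a Lipschitz map $g$ from a neighborhood $U$ of $\bar x$ into $Z$ such that $M\cap U=g^{-1}(-Q)$ and (CQ) holds.

The first lemma is essentially contained in [2].

**Lemma 2.1.** *After an equivalent renorming, $Z=Z_0\times\mathbb R^m$ and $Q=Q_0\times\{0\}$, and there is $q_0\in\operatorname{int}Q_0$ with $\|z_0^*\|\le z_0^*(q_0)$ for all $z_0^*\in Q_0^*$.*

**Proof.** Put $Tz^*=(z^*(z_i))_i$. By (1), the space $Q^*\cap-Q^*$ has finite dimension $m$. Its annihilator is $Z_0=\operatorname{cl}(Q-Q)$. Choose a complement, identify it with $\mathbb R^m$, and use the sum norm.

The cone $Q_0^*\times\{0\}$ is pointed. By (1) and weak compactness, its image under $T$ is closed and pointed. Hence some $\alpha\in\mathbb R^n$ satisfies $\langle\alpha,Tz^*\rangle\ge\|Tz^*\|_\infty$ on this cone. A positive multiple of the $Z_0$-component of $\sum\alpha_iz_i$ satisfies the required inequality. It is interior to $Q_0$ by the bipolar theorem. □

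We call $m$ the *codimension* of $Q$. Thus $m=0$ exactly when $\operatorname{int}Q\ne\emptyset$.

The letter $E$ always denotes a finite dimensional subspace of $X$. An *$E$-curve from $x$* is a $1$-Lipschitz map $\gamma:[0,T]\to x+E$ with $\gamma(0)=x$. Limits of curves will be taken along subsequences, by the Arzelà–Ascoli theorem in $E$.

A function $\psi$ *falls at rate $c$ along a set $S$ at $x$* if there are $x'\in S\setminus\{x\}$ arbitrarily close to $x$ with
$$\psi(x')\le\psi(x)-c\|x'-x\|.$$
"Along $E$" means along $x+E$. In that case every Fréchet subgradient $x^*$ of $\psi$ at $x$ satisfies $\|x^*|_E\|\ge c$.

The next two lemmas are standard descent and lifting arguments; compare [1, Lemma 4.4].

**Lemma 2.2.** *Let $S\subset x+E$ be closed, $x\in S$, and let $\psi$ be continuous on $S\cap B(x,T)$. Suppose that $\psi$ falls at rate $c$ along $S$ at every $x'\in S$ with $\|x'-x\|<T$ and $\psi(x)-cT<\psi(x')\le\psi(x)$. Then there is an $E$-curve $\gamma:[0,T]\to S$ from $x$ with $\psi(\gamma(s))\le\psi(x)-cs$.*

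**Proof.** Put $\delta=T/n$ and $x_0=x$. Given $x_i$ with $\psi(x_i)\le\psi(x)-ci\delta$, let $x_{i+1}$ minimize $\psi$ over the compact set
$$\{x'\in S\mid \|x'-x_i\|\le\delta,\ \psi(x')\le\psi(x_i)-c\|x'-x_i\|\}.$$
If $\psi(x_{i+1})>\psi(x)-c(i+1)\delta$, then $\|x_{i+1}-x_i\|<\delta$. The hypothesis then supplies a better point of this set, which is impossible. So the induction continues, and a limit of the polygons through the $x_i$ is the required curve. □

**Lemma 2.3.** *Let $h:B(x,T)\to\mathbb R^m$ be Lipschitz and let $O\subset\mathbb R^m$ be open. Suppose that, for every unit vector $\zeta$, the function $\langle\zeta,h\rangle$ falls at rate $2c$ along $E$ at all points of $h^{-1}(O)$. Then every $c$-Lipschitz path $y:[0,T]\to O$ starting at $h(x)$ equals $h\circ\gamma$ for an $E$-curve $\gamma$ from $x$.*

**Proof.** For fixed $y_0$, differentiability of the norm shows that $|h-y_0|$ falls at rate $c$ wherever it is positive in $h^{-1}(O)$. Take a fine partition $(s_i)$ of $[0,T]$. Lemma 2.2 leads from a preimage of $y(s_i)$ to a preimage of $y(s_{i+1})$ within distance $s_{i+1}-s_i$. Refine the partition and pass to the limit. □

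Condition (CQ) forces descent along one fixed finite dimensional subspace. This is in the spirit of Ioffe [10], and the choice of norming subspaces below is Whitley's device [17].

**Lemma 2.4.** *Let $g$ be a regular description. There are $E$, $c>0$ and a neighborhood $U$ of $\bar x$ with the following property. If $x\in U$, and $\Xi:Z\to\mathbb R$ is continuous and convex with*
$$\partial\Xi(z)\subset\{z^*\in Q^*\mid\|z^*\|\ge1\}\quad\text{for all }z\text{ near }g(x),$$
*then $\Xi\circ g$ falls at rate $c$ along $E$ at $x$. If $Z=\mathbb R$ and $Q=\mathbb R_+$, any positive $c<d(0,\partial g(\bar x))$ is admissible.*

**Proof.** Suppose not. Put $c_k=1/k$ for the first assertion and $c_k=c$ for the second. Start with $E_1=\{0\}$.

Given $E_k$, there are $x_k\in B(\bar x,1/k)$ and an admissible $\Xi_k$ such that $\Xi_k\circ g+c_k\|\cdot-x_k\|$ has a local minimum on $x_k+E_k$ at $x_k$. For large $\beta_k$, the point $(x_k,g(x_k))$ therefore minimizes locally, over $\operatorname{Gr}g$, the convex function
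$$\Xi_k(z)+c_k\|x-x_k\|+\beta_k\,d(x,x_k+E_k).$$
The fuzzy sum rule gives a Fréchet normal $(x_k^*,-z_k^*)$ to $\operatorname{Gr}g$, at a point within $1/k$ of $(x_k,g(x_k))$, such that
$$\|x_k^*|_{E_k}\|\le c_k+1/k,\qquad \|z_k^*-w_k^*\|\le1/k,$$
where $w_k^*\in Q^*$ and $\|w_k^*\|\ge1$. Dividing by $\|w_k^*\|$, we may assume that $\|w_k^*\|=1$. Now choose $E_{k+1}\supset E_k$ so that $\|u^*|_{E_{k+1}}\|\ge(1-1/k)\|u^*\|$ on the span of $x_1^*,\dots,x_k^*$.

Since $g$ is Lipschitz, $(x_k^*)$ is bounded. A weak subsequential limit of $(x_k^*,z_k^*)$ satisfies $x^*\in D_N^*g(\bar x)(z^*)$, and $z^*\in Q^*\setminus\{0\}$ by (1). The functional $x^*$ lies in the closed span of the $x_k^*$, so
$$\|x^*\|=\sup_j\|x^*|_{E_j}\|\le\lim c_k.$$
This contradicts (CQ) in the first case. In the second case $z^*=1$, and it contradicts the choice of $c$. □

We can now replace $Q$ by a finite system. In what follows, $h$ is omitted if $m=0$. If $Q$ is a subspace, then $\varphi$, $\lambda$ and (S2) are omitted.

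**Proposition 2.1.** (a) *If $M$ has a regular description with cone $Q$, then $M=\{h=0,\ \varphi\le0\}$ near $\bar x$, for Lipschitz maps $h$ into $\mathbb R^m$ and $\varphi$ into $\mathbb R$. Moreover, for some $E$ and $c>0$, the following hold at every $x$ near $\bar x$:*

- (S1) *$\langle\zeta,h\rangle$ falls at rate $c$ along $E$ whenever $|\zeta|=1$;*
- (S2) *$\varphi$ falls at rate $c$ along $\{x'\in x+E\mid h(x')=h(x)\}$.*

*These two properties imply, with a smaller $c$:*

- (S) *$\langle\zeta,h\rangle+\lambda\varphi$ falls at rate $c$ along $E$ whenever $\lambda\ge0$ and $|\zeta|+\lambda=1$.*

(b) *Conversely, suppose that a Lipschitz system defines $M$ near $\bar x$ and satisfies* (S) *there. Then $g=(\varphi q_0,h)$, or $g=(0,h)$ if $Q$ is a subspace, is a regular description, and*
$$\|z^*\|\le C\|x^*\|\qquad\big(z^*\in Q^*,\ x^*\in D_N^*g(\bar x)(z^*)\big). \tag{2}$$

**Proof.** (a) Write $g=(g_0,h)$. Lemma 2.4, applied to linear functions, gives (S1).

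If $Q_0\ne Z_0$, use the scalarization of [8]:
$$\xi(z_0)=\|q_0\|\max\{z_0^*(z_0)\mid z_0^*\in Q_0^*,\ z_0^*(q_0)=1\},\qquad\varphi=\xi\circ g_0.$$
Then $\{\xi\le0\}=-Q_0$, and the subgradients of $\xi$ lie in $Q_0^*$ and have norm at least one. Apply Lemmas 2.4 and 2.2 to $\Xi(z_0,y)=\xi(z_0)+n|y-h(x)|$. We obtain $E$-curves from $x$, on an interval independent of $n$, with
$$\varphi(\gamma_n(s))+n|h(\gamma_n(s))-h(x)|\le\varphi(x)-cs.$$
Their limit proves (S2).

If $\beta$ is a Lipschitz constant of $\varphi$, the function in (S) falls at rate $\max\{c\lambda,\ c|\zeta|-\beta\lambda\}$. This is bounded away from zero.

(b) For $z^*=(z_0^*,\zeta)\in Q^*$ put $\lambda=z_0^*(q_0)\ge\|z_0^*\|$. By (S), the function $\langle z^*,g\rangle$ falls along $E$ at rate $\|z^*\|/C$ near $\bar x$. If $z_k^*\to z^*$ weakly, the Lipschitz constant of $\langle z_k^*-z^*,g\rangle$ tends to zero, because $g$ takes values in a finite dimensional subspace. The approximating subgradients thus satisfy $\|x_k^*|_E\|\ge\|z^*\|/C-o(1)$. As $\dim E<\infty$, this passes to the weak limit and gives (2), hence (CQ). □

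## 3. The case of a cone with nonempty interior

Each geometric condition below is required for some $E$, some $c,r\in(0,1]$, and all $x$ sufficiently close to $\bar x$. The first is a local form of John's condition, with curves confined to finitely many directions.

$(J_+)$ If $x\in M$, there is an $E$-curve $\gamma$ from $x$ with $d(\gamma(s),X\setminus M)\ge cs$ for $0\le s\le r$.

**Theorem 3.1.** *Let $\operatorname{int}Q\ne\emptyset$. Then $M$ has a regular description with cone $Q$ if and only if $(J_+)$ holds. Here $X$ may have finite or infinite dimension.*

**Proof.** Let $\varphi$ be given by Proposition 2.1(a), with Lipschitz constant $\beta$. For $x\in M$ near $\bar x$, Lemma 2.2 gives an $E$-curve with $\varphi(\gamma(s))\le-cs$ on a fixed short interval. The ball of radius $cs/\beta$ about $\gamma(s)$ lies in $M$. This is $(J_+)$ with constant $c/\beta$.

Conversely, assume $(J_+)$ and fix $\eta>0$. The signed distance $\Delta=d(\cdot,M)-d(\cdot,X\setminus M)$ is $1$-Lipschitz. For an $E$-curve on $[0,T]$, with any $T\ge0$, set
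$$J(\gamma)=\max\Big\{\max_{0\le s\le T}\big(\Delta(\gamma(s))+cs\big),\ (1+\eta)\Delta(\gamma(T))+cT+\eta cr\Big\}.$$
Let $\varphi(x)$ be the infimum of $J$ over all $E$-curves from $x$.

Clearly $\varphi\ge\Delta$, and translating curves shows that $\varphi$ is $(1+\eta)$-Lipschitz. The curves in $(J_+)$ have $J\le0$. Hence $M=\{\varphi\le0\}$ near $\bar x$, and $\varphi(\bar x)=0$.

Every curve from $x$ satisfies
$$J(\gamma)\ge(1+\eta)(\Delta(x)-T)+\eta cr.$$
For $x$ near $\bar x$, all nearly optimal curves therefore have $T\ge T_0:=\eta cr/(2+2\eta)$. Deleting an initial interval of length $s\le T_0$ lowers $J$ by at least $cs$. By compactness of balls in $E$, there is $x'\in x+E$ with $\|x'-x\|\le s$ and $\varphi(x')\le\varphi(x)-cs$. Thus $\varphi$ falls at rate $c$ along $E$, and Proposition 2.1(b) applies. □

## 4. The case of a cone with empty interior

Now $m\ge1$. For a Lipschitz curve avoiding $M$, let $\gamma_s$ be its restriction to $[0,s]$, and define its *relative length* by
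$$\ell(\gamma)=\int\frac{\|\dot\gamma(s)\|}{d(\gamma(s))}\,ds.$$
Along such a curve, $d$ changes by a factor of at most $e^{\ell(\gamma)}$. The ordinary length is at most $(e^{\ell(\gamma)}-1)\,d(\gamma(0))$.

We shall use the following conditions.

$(J_-)$ There is an $E$-curve $\gamma$ from $x$ with $d(\gamma(s))\ge cs$ for $0\le s\le r$.

$(R)$ The set $x+E$ meets $M$ within distance $d(x)/c$ of $x$.

$(T_1)$ For some open neighborhood $U$ of $\bar x$, the set $U\setminus M$ is the disjoint union of two open sets $\Omega_+$, $\Omega_-$, each having $M\cap U$ in its closure.

$(T_2)$ For some open neighborhood $U$ of $\bar x$, there is a map $\sigma$ from $U\setminus M$ to the unit circle of $\mathbb C$, with local Lipschitz constants at most $C/d$, such that the following holds. If $x\notin M$, there is a closed $E$-curve from $x$, of relative length at most $C$, on which $\sigma$ has nonzero degree.

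For $m\ge3$, condition $(T_m)$ is void. Condition $(R)$ is a form of the compactly epi-Lipschitz property of [3]. We call $M$ *$m$-admissible* if it satisfies $(J_-)$, $(R)$ and $(T_m)$.

A function $\varphi$, Lipschitz near $\bar x$, is a *drift for $M$* if it satisfies:

$(D)$ If $x\notin M$, there is an $E$-curve $\gamma$ from $x$ such that, for $0\le s\le r$,
$$\varphi(\gamma(s))\le\varphi(x)-cs,\qquad c\,d(x)\le d(\gamma(s))\le d(x)/c.$$

When several conditions hold, we use a common $E$ and common constants.

**Proposition 4.1.** *Let $h$ satisfy* (S1) *near $\bar x$, and let $M$ be its zero set there. Then $M$ is $m$-admissible. If $\varphi$ satisfies* (S2)*, it is a drift for $M$.*

**Proof.** Decrease $c$ so that Lemma 2.3 lifts $c$-Lipschitz paths, and let $\beta$ be a Lipschitz constant of $h$. Then $|h|\le\beta d$. Lifting the segment from $h(x)$ to $0$ gives $(R)$ and $d\le|h|/c$. Lifting a ray from $h(x)$ directed away from $0$ gives $(J_-)$.

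Lemma 2.2, applied within a level set of $h$, gives $(D)$, since $|h|$ and $d$ are comparable. For $m=1$, the sets $\Omega_\pm=\{\pm h>0\}$ give $(T_1)$.

Let $m=2$ and $\sigma=h/|h|$. The Lipschitz bound in $(T_2)$ is clear. Fix an integer $n\ge2$, take $x\notin M$ close to $\bar x$, and put $t=|h(x)|$. Lift the circle of radius $t$, traversed $n$ times. The lift passes through points $x_0=x,x_1,\dots,x_n$ with $h(x_j)=h(x)$. From each $x_j$, lift the segment $[h(x),nh(x)]$, and call the endpoint $x_j'$.

These $n+1$ endpoints lie in $x+E$, within distance $(2\pi+1)nt/c$ of $x$. If $n$ is large, independently of $x$, compactness of the unit ball of $E$ gives $i<j$ with $\|x_i'-x_j'\|\le nt/(2\beta)$. On the segment joining these two points, $|h-nh(x)|\le nt/2$.

Follow the lifts and this segment in the order $x,x_j,x_j',x_i',x_i,x$. On the resulting closed curve $\sigma$ has degree $j-i\neq0$. Its length is at most $Ct$, and $|h|\ge t$ on it. This proves $(T_2)$. □

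For the converse we first construct the constraints with the help of bounded auxiliary variables, and then eliminate these variables. The first lemma explains why no topological condition is needed for $m\ge3$.

**Lemma 4.1.** *For $m\ge3$ there is a Lipschitz map $G$ from the closed unit ball $\mathbb B^m$ to $S^{m-1}$ with the following property. For every $q$ and every $y\in S^{m-1}$ sufficiently close to $G(q)$, there is $q'$ with $G(q')=y$ and $|q'-q|\le C|y-G(q)|$.*

**Proof.** Let $\pi:S^3\to S^2$ be the Hopf map. Its suspension
$$(a,b)\mapsto\big(|a|\,\pi(a/|a|),\,b\big),\qquad a\in\mathbb R^4,\ b\in\mathbb R^{m-3},$$
is a Lipschitz map $S^m\to S^{m-1}$. It has the stated property, because arcs in $S^2$ lift through $\pi$ without increase of length.

Near a point with $a\ne0$ this map is a smooth submersion, so in suitable coordinates it is $(y,s)\mapsto y$. Remove the small open double cone $\{|y|+|s|<\varepsilon\}$ from its domain. The property survives: at a new boundary point, replace $y$ by $y'$ and increase $|s|$ by $|y'-y|$.

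A radial bi-Lipschitz map supported in the chart takes the double cone to a small coordinate ball. The remaining domain is therefore bi-Lipschitz equivalent to $\mathbb B^m$. □

Let $\Omega$ be the complement of $M$ in a small open ball about $\bar x$. We shall shrink this ball finitely many times without comment. Curves of bounded relative length starting sufficiently near $\bar x$ remain in any prescribed neighborhood of it.

On $\Omega\times\mathbb R^j$, displacements from $(x,p)$ are measured by
$$\|x'-x\|+d(x)|p'-p|. \tag{3}$$
Falling rates and local Lipschitz constants refer to (3). A map is *controlled* if its local Lipschitz constants are at most $C$, and *tame* if they are at most $C/d(x)$.

**Lemma 4.2.** *Let $\dim X=\infty$ and $I=[-1,1]^j$. Let $\Psi:\Omega\times I\to\mathbb R^n$ be controlled, and let $\mathcal Z\subset\mathbb R^n$ be bounded. Suppose that $\langle\zeta,\Psi\rangle$ falls at rate $c$ along $(x+E)\times I$ at every $(x,p)$, for every $\zeta\in\mathcal Z$.*

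*Then there are a tame map $\kappa:\Omega\to I$ and a finite dimensional subspace $E_1\supset E$ such that all the functions $x\mapsto\langle\zeta,\Psi(x,\kappa(x))\rangle$, $\zeta\in\mathcal Z$, fall at rate $c/4$ along $E_1$ throughout $\Omega$.*

**Proof.** We need an oscillating function whose wavelength can be varied continuously. Let $\tau:\mathbb R\to[-1,1]$ be the $4$-periodic zigzag with slopes $\pm1$. Let $\rho_\theta$ be the rotation through $\pi\theta/2$, transferred from the unit disc to $[-1,1]^2$ by the radial bi-Lipschitz map.

For $\theta\in[i,i+1]$, $i\in\mathbb Z$, let $a$ be the even and $b$ the odd member of $\{i,i+1\}$. Define $\chi(y,\theta)$, for $y\in\mathbb R^2$, as the first coordinate of
$$\rho_\theta\big(\tau(e^{-a}y_1),\ \tau(e^{-b}y_2)\big).$$
At an even integer $\theta$ this equals $\pm\tau(e^{-\theta}y_1)$. At an odd integer it equals $\pm\tau(e^{-\theta}y_2)$. So the definitions on adjacent intervals agree.

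The function $\chi$ is $C$-Lipschitz in $\theta$ and $Ce^{-\theta}$-Lipschitz in $y$. Each $y$ lies in a rectangle that the two zigzags map affinely onto the square. Consequently, as functions of $y$, $\chi$ falls at rate $e^{-\theta}/C$ where $\chi>-1$, and $-\chi$ does so where $\chi<1$.

Choose a $2j$-dimensional subspace $E'$ with $E'\cap E=\{0\}$. Choose a bounded linear map $(P_1,\dots,P_j):X\to(\mathbb R^2)^j$ that vanishes on $E$ and is bijective on $E'$. For a large number $\nu$, put
$$\kappa_i(x)=\chi\big(\nu P_ix,\ \log d(x)\big).$$
The map $\kappa$ is tame. It also has the following two properties, with $C$ independent of $\nu$.

(i) Along $E$, its local Lipschitz constants are at most $C/d$.

(ii) For $p'\in I$, the function $\|\kappa-p'\|_1$ falls along $E'$ at rate $\nu/(Cd)$ wherever it is positive.

For (ii), choose $i$ with $\kappa_i\ne p_i'$ and move within $E'$ so that only $P_ix$ changes. The gain has rate of order $\nu/d$, whereas the change in $\log d$ costs only order $1/d$.

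Now fix $\zeta$ and put $\psi=\langle\zeta,\Psi\rangle$. Take $(x',p')$, with $x'\in x+E$, at an arbitrarily small distance $\delta>0$ from $(x,\kappa(x))$ in the sense of (3), such that
$$\psi(x',p')\le\psi(x,\kappa(x))-c\delta.$$
By (i), $\|\kappa(x')-p'\|_1\le C\delta/d(x)$. By (ii) and Lemma 2.2, there is $x''\in x'+E'$ with $\kappa(x'')=p'$ and $\|x''-x'\|\le C\delta/\nu$. For $\nu$ sufficiently large,
$$\psi(x'',\kappa(x''))\le\psi(x,\kappa(x))-c\delta/2,\qquad\|x''-x\|\le2\delta.$$
Take $E_1=E+E'$. □

For the next two lemmas, assume that $M$ is $m$-admissible. Set
$$k=1,\quad f=\log d\quad\text{if }m\ne2;\qquad k=2,\quad f=(\log d,\arg\sigma)\quad\text{if }m=2.$$
Although $f$ may be multivalued, its increment $[f]_\gamma\in\mathbb R^k$ along a curve is well defined, and $|[f]_\gamma|\le C\ell(\gamma)$.

To *transport* $(x,v)\in\Omega\times\mathbb R^k$ along an $E$-curve $\gamma$ from $x$ means to follow
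$$(\gamma(s),v(s)),\qquad v(s)=v-[f]_{\gamma_s}.$$
Transport keeps $f+v$ constant. In particular it preserves $t(x,v):=d(x)e^{v_1}$.

The following two constructions use the dynamic programming principle: a terminal piece of an admissible curve is again admissible.

**Lemma 4.3.** *There are a tame function $W:\Omega\times S^{k-1}\to[1,C]$ and a constant $a_0>0$ with the following properties. The function*
$$V(x,v)=\max\{|v|-W(x,v/|v|),\,0\},\qquad V(x,0)=0,$$
*is tame. Moreover, let $v$ range over a bounded set and let $x$ be sufficiently close to $\bar x$. If $V(x,v)>a\ge a_0$, there is a transport ending at a point with $V=a$ along which*
$$V(\gamma(s),v(s))\le V(x,v)-\ell(\gamma_s)/C. \tag{4}$$

**Proof.** We first find $\ell_0$ such that, for every $x$ and every unit $z\in\mathbb R^k$, some $E$-curve from $x$ satisfies
$$\ell(\gamma)\le\ell_0,\qquad\langle z,[f]_\gamma\rangle\ge2. \tag{5}$$

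On a curve from $(J_-)$ we have
$$d(\gamma(s))\ge\max\{cs,\ d(x)-s\}\ge c\,d(x)/2.$$
So $\log d$ increases by $2$ within bounded relative length. To decrease it by $2$, follow the segment to the point given by $(R)$, and stop when $d$ first equals $e^{-2}d(x)$. This proves (5) for $k=1$.

For $k=2$, first change $\log d$ by $2$ in the direction of $z_1$. Then traverse a loop from $(T_2)$ a bounded number of times, oriented so that the total change in $\arg\sigma$ is at least $2$ in the direction of $z_2$. This again gives (5).

Define
$$W(x,z)=\max\big\{\langle z,[f]_\gamma\rangle-\ell(\gamma)/\ell_0\ \big|\ \gamma\text{ an }E\text{-curve from }x,\ \ell(\gamma)\le\ell_0\big\}.$$
The maximum exists by compactness and lower semicontinuity of $\ell$. By (5), $1\le W\le C$, so optimal curves are nonconstant.

Translate an admissible curve by a small vector $x'-x$. Its relative length and the increment of $f$ change by at most $C\|x'-x\|/d(x)$. For the increment, this follows by comparing the two curves along the short segments joining their endpoints. Any excess over $\ell_0$ can be cut off at the same cost. Since $W$ is also uniformly Lipschitz in $z$, it is tame. So is $V$, which vanishes for $|v|\le1$.

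Along an optimal curve for $z=v/|v|$, deleting $\gamma_s$ gives
$$\langle z,[f]_{\gamma_s}\rangle+W(\gamma(s),z)\ge W(x,z)+\ell(\gamma_s)/\ell_0.$$
The direction of $v(s)$ changes by at most $C\ell(\gamma_s)/|v|$. Where $V>0$, we therefore have, for small $s$,
$$V(\gamma(s),v(s))\le V(x,v)-\Big(\frac1{\ell_0}-\frac C{|v|}\Big)\ell(\gamma_s)+O\big(\ell(\gamma_s)^2\big).$$
Choose $a_0$ so that the bracket exceeds $1/(2\ell_0)$ whenever $V\ge a_0$.

On a ball of radius $d(x)/2$, the map $f$ has a single-valued branch. There, Lemma 2.2 applies to $x'\mapsto V(x',v+f(x)-f(x'))$. Concatenate finitely many of the resulting curves and stop when $V=a$. This gives (4). □

For $\Lambda\ge a_0+1$, put
$$\mathcal G=\{(x,v)\mid V(x,v)\le\Lambda\}.$$
The substitution
$$v=\big(\Lambda+W(x,p/|p|)\big)p,\qquad p\in\mathbb B^k, \tag{6}$$
with $v=0$ at $p=0$, identifies $\mathcal G$ with $\Omega\times\mathbb B^k$. This substitution and its inverse distort (3) locally by bounded factors. On $\mathcal G$, the quantities $t$ and $d$ are comparable.

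**Lemma 4.4.** *Let $\varphi$ be a drift for $M$. If $\Lambda$ is large enough, there is a controlled function $\Phi$ on $\mathcal G$, with $|\Phi-\varphi|\le Cd$, that falls at a uniform rate at every point along some transport within $\mathcal G$.*

**Proof.** We claim that, for large $\Lambda$, there is $\ell_1$ such that every $(x,v)\in\mathcal G$ has a transport satisfying
$$\ell(\gamma)\le\ell_1,\qquad V(\gamma(s),v(s))\le\max\{V(x,v),\Lambda-1\},\qquad\varphi(\gamma(T))\le\varphi(x)-t. \tag{7}$$

First use Lemma 4.3, if necessary, to reach $V\le a_0$. This increases $\varphi$ by at most $C_\Lambda t$. Next follow a curve from $(D)$ for time $(C_\Lambda+1)t/c$. During this second stage $v_1$ stays bounded independently of $\Lambda$.

If $m=2$, insert a loop from $(T_2)$ whenever $|v_2|$ reaches a fixed large threshold, oriented so as to reduce $|v_2|$ by at least $2\pi$. The loops do not affect the endpoint in $X$. Between two insertions the original curve gains relative length at least $1/C$, so the number of insertions is bounded in terms of $\Lambda$.

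Thus $|v|$, and hence $V$, stays below a constant independent of $\Lambda$ during the second stage. Take $\Lambda-1$ larger than this constant. This proves (7).

Write $V_+=\max\{V-\Lambda+1,0\}$, and define
$$\Phi_0(x,v)=\min_{\ell(\gamma)\le\ell_1}\Big\{\varphi(\gamma(T))+\frac{t\,\ell(\gamma)}{2\ell_1}+A_0t\max_sV_+(\gamma(s),v(s))\Big\},$$
$$\Phi_1(x,v)=\varphi(x)+A_1t\,V_+(x,v).$$
The minimum is over $E$-curves from $x$, and $t=t(x,v)$. The translation argument of Lemma 4.3 shows that $\Phi_0$ is controlled. So is $\Phi_1$, and both differ from $\varphi$ by at most $Cd$.

By (7), an optimal curve for $\Phi_0$ is nonconstant. Since transport preserves $t$, deleting $\gamma_s$ gives
$$\Phi_0(\gamma(s),v(s))\le\Phi_0(x,v)-t\,\ell(\gamma_s)/(2\ell_1).$$
Hence $\Phi_0$ falls at a uniform rate along a transport. This transport initially stays in $\mathcal G$ if $V<\Lambda$.

Choose $A_1$ large. By (4), $\Phi_1$ then falls at a uniform rate along a transport within $\mathcal G$ wherever $V>\Lambda-1$.

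Where $V=\Lambda$, we have $\Phi_0\ge\varphi+(A_0-C)t$, with $C$ independent of $A_0$. Choose $A_0>A_1+C$. Then $\Phi_1<\Phi_0$ where $V=\Lambda$. On the other hand, the constant curve shows that $\Phi_0\le\varphi=\Phi_1$ where $V\le\Lambda-1$.

At every point, therefore, a function attaining the minimum $\Phi=\min\{\Phi_0,\Phi_1\}$ falls along a transport within $\mathcal G$. So does $\Phi$. □

We are ready for the classification.

**Theorem 4.1.** *Let $X$ be an infinite dimensional reflexive space, and let $Q$ be a dually compact cone of codimension $m\ge1$ in a reflexive space.*

(a) *If $Q$ is a subspace, then $M$ has a regular description with cone $Q$ if and only if $M$ is $m$-admissible.*

(b) *If $Q$ is not a subspace, then $M$ has a regular description with cone $Q$ if and only if, near $\bar x$,*
$$M=M'\cap\{\varphi\le0\}$$
*for a closed $m$-admissible set $M'$ and a drift $\varphi$ for $M'$.*

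**Proof.** Necessity follows from Propositions 2.1(a) and 4.1, with $M'$ the zero set of $h$ in a small closed ball.

For sufficiency, put $M'=M$ in case (a), and omit $\varphi$ and $\Phi$ in that case. Apply the preceding constructions to $M'$, so that $d$ now denotes the distance to $M'$.

*Step 1: constraints with auxiliary variables.* For $(x,v)\in\mathcal G$, and $q\in\mathbb B^m$ when $m\ge3$, define
$$H=\begin{cases}\pm\,d(x)e^{v},& m=1,\ x\in\Omega_\pm,\\ d(x)\,\sigma(x)\,e^{v_1+iv_2},& m=2,\\ d(x)\,e^{v}\,G(q),& m\ge3.\end{cases}$$
The map $H$ is controlled and constant under transport, and $|H|=t$ is comparable to $d$.

Let $y$ be close to a value $H(x,v,q)$, at distance $\delta$ from it. By polar coordinates and Lemma 4.1, we can attain $y$ by changing $v$ and $q$ by at most $C\delta/d(x)$. The new point satisfies $V\le\Lambda+C\delta/d(x)$. If it is outside $\mathcal G$, Lemma 4.3 transports it back, with relative length at most $C\delta/d(x)$ and without changing $H$.

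Thus $y$ is attained within distance $C\delta$ in the sense of (3), with $x$ moving along $E$. In particular, $\langle\zeta,H\rangle$ falls at a uniform rate for $|\zeta|=1$. By Lemma 4.4, $\Phi$ falls at a uniform rate while $H$ stays fixed. As in Proposition 2.1(a), all combinations $\langle\zeta,H\rangle+\lambda\Phi$ with $\lambda\ge0$ and $|\zeta|+\lambda=1$ fall at a uniform rate.

*Step 2: elimination of the auxiliary variables.* By (6), the auxiliary variables range over $\mathbb B^k$ or $\mathbb B^1\times\mathbb B^m$. Each is bi-Lipschitz equivalent to a cube. Lemma 4.2 turns $(H,\Phi)$ into a controlled pair $(h,\tilde\varphi)$ on $\Omega$ that satisfies (S) along a subspace $E_1\supset E$. Moreover,
$$d/C\le|h|\le Cd,\qquad|\tilde\varphi-\varphi|\le Cd. \tag{8}$$

Set $(h,\tilde\varphi)=(0,\varphi)$ on $M'$. The extended pair is Lipschitz near $\bar x$: use the local bounds on a segment that misses $M'$, and use (8) on a segment that meets it. The system $h=0$, $\tilde\varphi\le0$ defines $M$.

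*Step 3: the points of $M'$.* Let $x\in M'$ be near $\bar x$, and let $|\zeta|=1$. By $(J_-)$, there are points $x_i\notin M'$ converging to $x$. If $m=1$, use $(T_1)$ to choose them so that $\zeta h(x_i)<0$.

Consider the path that runs from $h(x_i)$ along a shortest arc of its sphere to $-|h(x_i)|\zeta$, and then outward along the ray $-\mathbb R_+\zeta$. The arc is trivial when $m=1$. This path avoids zero. Lemma 2.3, with $O=\mathbb R^m\setminus\{0\}$, lifts it at a fixed speed $c'>0$ on a fixed time interval. The lifts converge to an $E_1$-curve from $x$ with $h(\gamma(s))=-c's\zeta$. This proves (S1) at $x$.

In case (b), the curves given by $(D)$ at $x_i$ converge to an $E$-curve from $x$ that lies in $M'$. Along it, $\tilde\varphi=\varphi$ decreases at rate $c$. This proves (S2) at $x$.

Hence (S) holds on a full neighborhood of $\bar x$, and Proposition 2.1(b) completes the proof. □

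Letting the cone vary, we obtain a simple alternative.

**Corollary 4.1.** *Let $X$ be infinite dimensional and reflexive. Then $M$ has a regular description with some dually compact cone if and only if one of the following mutually exclusive conditions holds:*

1. *$(J_+)$, in which case one inequality suffices;*
2. *$(J_-)$ and $(R)$, in which case three equations suffice.*

**Proof.** The first condition gives interior points of $M$ arbitrarily near $\bar x$, and the second excludes them. By Theorems 3.1 and 4.1, it remains to check that a system from Proposition 2.1(a), with $m\ge1$ and an inequality, gives the second condition.

The set $\{h=0\}$ contains $M$ and satisfies $(J_-)$, so $M$ does too. From $x$ we reach $\{h=0\}$ along $E$ within distance $C|h(x)|\le Cd(x,M)$. At the point reached, $\varphi\le Cd(x,M)$. By (S2) and Lemma 2.2, a further move along $E$ of length at most $Cd(x,M)$ reaches $M$. This is $(R)$. □

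## 5. Application

For a Pareto minimum $(\bar x,\bar y)$ of $F$ on $M$, the multiplier sets considered in [6] are
$$L_{y^*}=\{z^*\in Q^*\mid 0\in D_N^*F(\bar x,\bar y)(y^*)+D_N^*g(\bar x)(z^*)\}.$$
Our geometric conditions decide whether the constraints can be written so that these sets are bounded.

**Corollary 5.1.** *Let $X$ be infinite dimensional and reflexive, and let $Q$ be dually compact. The following are equivalent:*

1. *$M$ satisfies the condition attached to $Q$ in Theorem 3.1 or Theorem 4.1.*
2. *There is a Lipschitz map $g$, with $M=g^{-1}(-Q)$ near $\bar x$, for which all the sets $L_{y^*}$ are bounded whenever $F:X\rightrightarrows\mathbb R^p$ is pseudo-Lipschitz at a Pareto minimum $(\bar x,\bar y)$.*

**Proof.** Under 1, the description we constructed satisfies (2). For a pseudo-Lipschitz map with finite dimensional range, $D_N^*F(\bar x,\bar y)(y^*)$ is bounded [15, Theorem 1.44]. Hence $L_{y^*}$ is bounded.

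Under 2, take $F\equiv\{0\}$. Then $L_{y^*}$ is the cone of all $z^*\in Q^*$ with $0\in D_N^*g(\bar x)(z^*)$. Its boundedness is (CQ). □

For one inequality, the best bound can be computed. Let $\varphi$ be a regular description with cone $\mathbb R_+$, and let $\operatorname{lip}\varphi(\bar x)$ be its Lipschitz modulus at $\bar x$. Let $\mu(\varphi)$ be the supremum of all multipliers, with $y^*=1$, of real-valued $1$-Lipschitz objectives minimized on $M$ at $\bar x$.

**Corollary 5.2.** *Let $X$ be reflexive, assume $(J_+)$, and let $c_*$ be the supremum of the constants $c$ for which it holds. Then*
$$\inf_\varphi\ \mu(\varphi)\,\operatorname{lip}\varphi(\bar x)=1/c_*,$$
*where the infimum is over all regular descriptions with cone $\mathbb R_+$.*

**Proof.** Subgradients of the objectives lie in the dual unit ball, and $\|\cdot-\bar x\|$ has the whole ball as its subdifferential. Hence $\mu(\varphi)=1/d(0,\partial\varphi(\bar x))$.

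The last assertion of Lemma 2.4 and the first part of the proof of Theorem 3.1 give
$$c_*\ge d(0,\partial\varphi(\bar x))/\operatorname{lip}\varphi(\bar x).$$
For $c<c_*$ and $\eta>0$, the second part of that proof gives a description with $\operatorname{lip}\varphi(\bar x)\le1+\eta$ and $d(0,\partial\varphi(\bar x))\ge c$. □

**Example 5.1.** Let $X=\mathbb R^3\times\ell_2$ with its Hilbert norm, $M=M_0\times\ell_2$ and $\bar x=0\in M_0$. Condition $(R)$ holds with $E=\mathbb R^3$.

(a) Every closed subset $M_0$ of the plane $x_3=0$ satisfies $(J_-)$, using vertical rays. So $M$ has a regular description by three equations, even when $M_0$ is a Cantor set.

(b) A plane can be described by one equation. It cannot be described by two, because both sides are simply connected. A line can be described by two equations and not by one. A point can be described neither by one equation nor by two, so the number three in Corollary 4.1 is optimal.

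(c) The Sierpiński carpet in the plane $x_3=0$ can be described by two equations. Let $u(x_1,x_2)$ be the distance to the carpet, with its sign reversed on the holes of odd generation, and put $\sigma=(u+ix_3)/d$. Within distance $Cd(x)$ of $x$ there are holes of both parities whose size is comparable to $d(x)$. A loop passing down through one and up through the other verifies $(T_2)$.

(d) The cusp $M_0=\{|x_2|\le x_1^2\}$ satisfies neither $(J_+)$ nor $(J_-)$. So $M$ has no regular description with any dually compact cone.

The singleton $\{0\}\subset\ell_2$ has no such description either. It satisfies $(J_-)$ but not $(R)$.

**Remark 5.1.** Without dual compactness, (CQ) need not restrict $M$ at all. Let $X$ be separable. Cover $X\setminus M$ by open balls $B(a_k,r_k)\subset X\setminus M$ whose closures omit $\bar x$. Choose a unit functional $x_0^*$ and numbers $0<\delta_k<\min\{1,\|a_k-\bar x\|-r_k\}$, and put
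$$g_k(x)=2^{-k}\max\big\{r_k-\|x-a_k\|,\ \min\{x_0^*(x-\bar x)-\delta_k,\,0\}\big\}.$$
Then $g=(g_k):X\to\ell_2$ is Lipschitz, and $M=g^{-1}(-\ell_2^+)$. Each $g_k$ is affine near $\bar x$, so $g$ is strictly differentiable there, with derivative $(2^{-k}x_0^*)_k$. Hence (CQ) holds.

## 6. Conclusions

For dually compact cones in reflexive spaces, the possibility of satisfying (CQ) is a geometric property of the feasible set. Theorems 3.1 and 4.1 identify this property for every such cone when the decision space is infinite dimensional. The necessary conditions, Theorem 3.1 and Corollary 5.2 hold in finite dimensions as well. The sufficiency part of Theorem 4.1 uses the spare directions of Lemma 4.2, and we do not assert it for finite dimensional $X$.
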